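\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{Iterated-logarithmic performance bounds for\\ non-clairvoyant and stochastic coflow scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preemptive coflow scheduling on a switch with $L$ ports of equal capacity, when all coflows are present at time $0$ and the volume of a flow is discovered only when it completes. The objective is the expected total weighted completion time. We give a randomized policy that is within a factor $O((\log^* L)^2)$ of the clairvoyant optimum, where $\log^*$ is the iterated logarithm. The best previous guarantee was logarithmic. The policy uses no information on the volumes, so the bound holds for every joint distribution and against every rate-allocation policy. We also show that the dependence on $L$ cannot be removed. For some distributions of dependent volumes, every nonanticipative policy is a factor $\Omega(\log^* L)$ away from the clairvoyant optimum, even if it is randomized and knows the distribution.
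\end{abstract}

\section{Introduction}
\label{sec:introduction}

A communication stage of a data-parallel application consists of many transfers, and the application can proceed only when the last of them is over. Chowdhury and Stoica \cite{CS12} called such a group of transfers a coflow. A coflow scheduler shares the ports of a data centre network between applications, usually with the aim of minimizing the weighted sum of the coflow completion times (CCTs).

When the volumes of the flows are known, constant approximation ratios are available. \texttt{Sincronia} \cite{Sincronia} achieves a ratio of $4$ with a priority order, and more recent algorithms are given in \cite{RS25,CFK26}. In practice the volumes are rarely known. This has motivated heuristics such as \texttt{Aalo} \cite{Aalo}, which uses attained service, and \texttt{Philae} \cite{Philae}, which samples a few flows of each coflow.

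For jobs that are not grouped, ignorance of the sizes costs only a constant factor, both on one machine \cite{MPT94} and under general packing constraints \cite{IKM18,JLZ26}. No such result was known for coflows. Bhimaraju, Nayak and Vaze \cite{BNV20} obtained a ratio of $8p$, where $p$ is the largest number of flows in a coflow. Lindermayr, Liu and Megow \cite{LLM25} improved it to $O(\log p)$, which is the best bound that we know of. They also proved a logarithmic lower bound for their more general model, but it relies on related machines and does not apply to a switch.

A second line of work assumes that the volumes are random with known distributions. Mao, Aggarwal and Chiang \cite{MAC18} treated the non-preemptive case. Brun and Prabhu \cite{BP25}, whose paper is our starting point, ran \texttt{Sincronia} on the expected volumes. For independent volumes and $L$ ports, they proved a ratio of $4(1+\sqrt{L}\,\sigma_{max}/\mu_{min})$ with respect to the best order-based policy. Here $\sigma_{max}$ is the largest standard deviation of a processing time and $\mu_{min}$ is the smallest mean. For gamma and normal processing times, their bounds grow as $\log L$ and $\sqrt{\log L}$. In their experiments this policy stays close to the clairvoyant one when variability is low, but loses to round robin on a production trace. They ask for policies that exploit attained service, and for guarantees against a class richer than the order-based policies.

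These questions lead to a more basic one. How close can a scheduler that does not see the volumes come to one that does, when nothing is assumed about their distribution?

\subsection{Contributions}

We answer this question up to a square, for preemptive scheduling on ports of equal capacity with all coflows present at time $0$.

Theorem \ref{thm:upper} gives a randomized policy whose expected weighted CCT is $O((\log^* p)^2)$ times the clairvoyant optimum, for every fixed vector of volumes. The ratio is thus also $O((\log^* L)^2)$. In the stochastic setting the guarantee holds against all policies, and it requires neither independence nor a bound on the variances.

Theorem \ref{thm:lower} shows that no constant ratio with respect to the clairvoyant optimum is possible. It gives a joint distribution on which every nonanticipative policy, randomized or not, loses a factor $\Omega(\log^* L)$. The instance is a concurrent open shop with unit weights and $\sigma_{max}/\mu_{min}\le L^{-1/2}\log L$. Its volumes are dependent, unlike those in \cite{BP25}.

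Several of our tools are classical: geometrically increasing deadlines \cite{HSSW97,KLSSV17}, the local-ratio technique \cite{BE85}, random starting times \cite{LMR94}, and the principle that a solution satisfying a random sample of constraints violates few of the others \cite{BEHW87,Clarkson95}. The main new ingredient is a rule for deciding which ports may trust a small sample of their flows, when there are so many ports that some samples are bound to be misleading. The constants in Theorem \ref{thm:upper} are very large. The theorem describes the growth of the ratio and does not provide a practical scheduler.

\subsection{Organization}

Section \ref{sec:model} defines the model. Section \ref{sec:policy} presents the policy and derives its guarantee from a filtering lemma, which is proved in Section \ref{sec:filter}. The lower bound is established in Section \ref{sec:lower}, and Section \ref{sec:conclusion} lists the questions that remain. Two probabilistic lemmas are proved in the appendices.

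\section{Coflow scheduling with unknown volumes}
\label{sec:model}

The network is a big switch with $L$ ports of capacity $1$, each being an ingress or an egress port. There are $n$ coflows, all present at time $0$. Coflow $k$ has a weight $w_k>0$ and a set $F_k$ of at most $p$ flows. A flow $f\in F_k$ has an ingress port, an egress port and a volume $V_f\ge0$, and we write $w_f=w_k$. At any time, the rates of the flows that use a port must add up to at most $1$. A flow completes when it has received service $V_f$, and $C_k$ is the time at which all flows of $F_k$ are complete. We denote by $C^*(V)$ the minimum of $\sum_k w_kC_k$ over all schedules for the volume vector $V$.

A \emph{nonanticipative policy} knows the weights and the ports of all flows. Its rates at time $t$ may depend on the completions observed up to time $t$, on $t$ itself, and on private random choices that are independent of $V$. In particular, it may idle and it may change rates between completions. In the stochastic setting $V$ is random, and the policy may also know its joint distribution.

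Flows of one coflow that use the same pair of ports can be served one after the other and treated as a single flow. We may therefore assume that $p\le L^2$.

Logarithms are in base $2$. For $x\ge1$, $\log^*x$ is the least $j\ge1$ such that $j$ applications of $\log$ bring $x$ to at most $1$. We use the following standard form of the Chernoff bound. If $Y$ is a sum of independent random variables with values in $[0,x]$ and $\E Y\le h/6$, then
\begin{equation}
\Prob[Y\ge h]\le (e/6)^{h/x}\le 2^{-h/x}.
\label{eq:chernoff}
\end{equation}

\section{A probing policy}
\label{sec:policy}

Section \ref{subsec:deadline} reduces the problem to that of meeting a single deadline. Section \ref{subsec:claims} explains how coflows are postponed. Section \ref{subsec:two} gives two ways of making an instance sparser, and Section \ref{subsec:guarantee} alternates between them.

\begin{theorem}
\label{thm:upper}
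In the model of Section \ref{sec:model}, there is a randomized nonanticipative policy that uses no prior information on the volumes and satisfies, for every fixed $V$,
\[
\E\Big[\sum_k w_kC_k\Big]\le K\,(\log^*p)^2\,C^*(V),
\]
where $K$ is an absolute constant.
\end{theorem}

Every policy pays at least $C^*(V)$ on the realization $V$. Taking expectations over $V$ therefore gives the following result.

\begin{corollary}
In the same model, for any joint distribution of the volumes with finite means, the expected weighted CCT of this policy is $O((\log^*L)^2)$ times that of any other policy, clairvoyant or not.
\end{corollary}

\subsection{Reduction to a single deadline}
\label{subsec:deadline}

\begin{proposition}
\label{prop:deadline}
There is a randomized nonanticipative procedure that takes a number $\theta>0$ and coflows of total weight $W$, runs for a time at most $\alpha\theta$ with $\alpha=O((\log^*p)^2)$, and has the following property. Let $D$ be any fixed set of coflows such that the coflows outside $D$ have total volume at most $\theta$ on each port. Then the expected weight of the coflows left unfinished is at most $2w(D)+W/4$, where $w(D)=\sum_{k\in D}w_k$.
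\end{proposition}

The set $D$ is not known to the procedure.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Discard the flows and coflows that are complete at time $0$. Let $W$ be the total weight, and let $C_k^*$ be the completion times in an optimal schedule. The policy picks coflow $k$ with probability $w_k/W$ and transmits one of its flows alone. This takes a time $\theta_0$ with $0<\theta_0\le C_k^*$, so $\E[W\theta_0]\le C^*(V)$. Then, for $j=0,1,\dots$, the policy calls the procedure with $\theta_j=2^j\theta_0$ on what remains of the instance.

Condition on $\theta_0$. Let $U_j$ be the expected unfinished weight at the start of call $j$, and let $W_j=\sum_k w_k\one[C_k^*>\theta_j]$. The coflows with $C_k^*\le\theta_j$ have total volume at most $\theta_j$ on each port, so $U_{j+1}\le2W_j+U_j/4$. Moreover $\sum_j\theta_jW_j\le2C^*(V)$. Every partial sum $S$ of the series $\sum_j\theta_jU_j$ thus satisfies
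\[
S\le\theta_0W+4\sum_j\theta_jW_j+S/2,
\]
which gives $S\le2\theta_0W+16C^*(V)$. The conditional expected cost is at most $\theta_0W+\alpha\sum_j\theta_jU_j$. Averaging over $\theta_0$ gives the bound $(1+18\alpha)C^*(V)$.
\end{proof}

The rest of this section and Section \ref{sec:filter} prove Proposition \ref{prop:deadline}. We choose units so that $\theta=1$, fix $D$, and write $\bar D$ for the set of the other coflows.

\subsection{Credits and claims}
\label{subsec:claims}

At the start of a call, coflow $k$ receives a \emph{credit} $w_k$. It is \emph{alive} while its credit is positive. When its credit reaches zero, it is \emph{postponed} for the rest of the call. We write $A$ for the current set of alive coflows. A flow is \emph{pending} if it is unfinished and its coflow is alive. The \emph{mass} of a set $F$ of flows is $\|F\|=\sum_{f\in F}w_f$.

For a vector $u$ indexed by flows, let $u(S)=\sum_{f\in S}u_f$. In such sums and in intersections, a set of coflows stands for the set of their flows.

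A \emph{claim} is a pair $(u,h)$, where $u$ is a nonnegative vector and $h>0$. It is \emph{sound} if $u(\bar D)\le h$. To \emph{enforce} it, we decrease the credit of every alive coflow $k$ at rate $u(F_k)$ for as long as $u(A)>2h$. This is a computation and takes no time in the schedule. The total credit spent on unsound claims is called the \emph{waste}.

\begin{lemma}
\label{lem:credit}
The weight of the postponed coflows is at most $2w(D)$ plus the waste. This remains true if some enforcements are interrupted.
\end{lemma}

\begin{proof}
While a sound claim is enforced, credit is spent at rate $u(A)>2h$, and the coflows of $\bar D$ pay at rate at most $h$. The coflows of $D$ therefore pay at least half, and sound claims consume at most $2w(D)$ in total. A postponed coflow has spent its whole weight.
\end{proof}

\subsection{Two ways of making an instance sparser}
\label{subsec:two}

The first lemma turns a bound on the number of flows per coflow into an exponentially smaller bound on the number of flows per port.

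\begin{lemma}
\label{lem:starts}
Let $a\ge2$ be an even integer and let $F$ be a set of pending flows. In time $14$, and with expected waste at most $2(a+1)2^{-a/2}\|F\|$, one can reach a state in which every port carries at most $a$ pending flows of $F$.
\end{lemma}

\begin{proof}
Give each flow of $F$ an independent starting time, uniform in $[0,12]$. From then on it is served at rate $1/a$ for two time units, or until it stops being pending. Suppose that the start of a flow $f$ would bring the number of flows in service at one of its ports to $a+1$. We then enforce $(u,a/2)$, where $u$ is the indicator of these $a+1$ flows. The capacities are thus respected.

This enforcement stops at the first postponement. Credit is spent at rate $a+1$, and the coflow of $f$ pays at rate at least $1$, so at most $(a+1)w_f$ is spent. The claim is unsound only if at least $a/2$ flows of $\bar D$ other than $f$ are in service at the port. Condition on the starting time $t$ of $f$. Another flow $g$ can be in service only if it started in $[t-aV_g,t]$. These events are independent, and their probabilities add up to at most $a/12$ over the flows of $\bar D$ at the port. By \eqref{eq:chernoff}, $f$ causes an unsound claim at this port with probability at most $2^{-a/2}$. Summing over the flows and their two ports gives the bound on the waste.

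At time $14$, every pending flow of $F$ has received service $2/a$. At each port, at most $a/2$ of them belong to $\bar D$. We finish by enforcing at each port the sound claim $(u,a/2)$, where $u$ is the indicator of the pending flows of $F$ at that port.
\end{proof}

The second lemma goes in the opposite direction and loses much less than an exponential. It is proved in Section \ref{sec:filter}. From now on $a_*$ is an absolute constant, chosen large enough for the numerical inequalities below to hold whenever $a\ge a_*$.

\begin{lemma}[Filtering]
\label{lem:filter}
Suppose that every port carries at most $a$ pending flows, where $a\ge a_*$ is an integer, and let $b=\lceil\log a\rceil$. In time $O(\log^*a)$, and with expected waste at most $W/b^2$, one can reach a state in which the pending flows are split into two known sets $F'$ and $F''$ such that $\E\|F'\|\le2^{2b^4}W$ and every port carries at most $2b^5$ flows of $F''$.
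\end{lemma}

\subsection{Performance guarantee for a single deadline}
\label{subsec:guarantee}

\begin{proof}[Proof of Proposition \ref{prop:deadline}]
Let $a$ be the least even integer that is at least $\max\{a_*,4\log p\}$. The set of all flows has mass at most $pW\le2^{a/4}W$. Applying Lemma \ref{lem:starts} to it leaves at most $a$ pending flows per port, with expected waste at most $W/8$.

While $a>a_*$, we apply Lemma \ref{lem:filter}, and then apply Lemma \ref{lem:starts} to $F'$ with parameter $8b^4$. The expected waste of such an iteration is at most
\[
W/b^2+2(8b^4+1)\,2^{-4b^4}\,2^{2b^4}W\le2W/b^2 .
\]
Each port is left with at most $8b^4+2b^5\le3b^5$ pending flows, so we replace $a$ by $3b^5$. The successive values of $b$ are strictly decreasing integers, all at least $\log a_*$. The iterations therefore have total expected waste at most $W/8$. There are $O(\log^*p)$ of them, and each takes time $O(\log^*p)$.

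Once $a\le a_*$, we serve all pending flows at rate $1/a_*$ for $a_*$ time units. Flows of $\bar D$ have volume at most $1$, so all alive coflows of $\bar D$ complete.

An unfinished coflow now either belongs to $D$ or is a postponed coflow of $\bar D$. As in the proof of Lemma \ref{lem:credit}, the coflows of $\bar D$ pay no more than those of $D$ for sound claims, hence at most $w(D)$. The unfinished weight is thus at most $2w(D)$ plus the waste, whose expectation is at most $W/4$.
\end{proof}

\section{Filtering the overloaded ports}
\label{sec:filter}

Section \ref{subsec:testers} derives Lemma \ref{lem:filter} from a round of constant duration that reduces most loads from $\Lambda$ to $O(\log\Lambda)$. This round is described in Section \ref{subsec:round} and analyzed in Section \ref{subsec:analysis}. Throughout, we set
\[
T=b^3,\qquad c=4/T,\qquad \zeta=b^{-5}.
\]

\subsection{Testers and their loads}
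\label{subsec:testers}

Let $F$ be the set of pending flows when the filtering starts. For $f\in F$, let $s_f$ be the minimum of $\zeta$ and the remaining volume of $f$ at that moment. The set $F$ and the numbers $s_f$ stay fixed in this section, even when flows complete.

To \emph{probe $f$ up to $x\le\zeta$} means to reserve both of its ports for a time $\min\{s_f,x\}$, which reveals this number. During a probe, the ports first idle for the part of this amount that was sent in earlier probes, and then transmit $f$ at rate $1$. Probing is therefore nonanticipative and can be repeated.

A \emph{tester} is a pair $v=(\ell,e)$, where $\ell$ is a port and $e\in F$ uses $\ell$. Its weight is $w_v=w_e$. Its flows and its load are
\[
S_v=\{f\in F: f\text{ uses }\ell,\ w_f\ge w_v\},\qquad \lambda_v(A)=s(S_v\cap A).
\]
Note that $|S_v|\le a$ and $\lambda_v(\bar D)\le1$.

\begin{lemma}
\label{lem:round}
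Let $2^{16}\le\Lambda\le a$ and $\Lambda'=1600\log\Lambda$. There is a procedure of duration $170$ and expected waste at most $2^{-b}W$ that turns any alive set $A^{in}$ into a set $A^{out}$ with
\[
\E\sum_v w_v\,\one\big[\lambda_v(A^{in})\le\Lambda,\ \lambda_v(A^{out})>\Lambda'\big]\le2^{b^4+7b}\,W .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
All loads are initially at most $a$. Start with $\Lambda=a$, apply Lemma \ref{lem:round}, replace $\Lambda$ by $\Lambda'$, and repeat until $\Lambda<2^{16}$. The number of rounds is $O(\log^*a)$. It is also at most $b$, since $\Lambda'\le\Lambda/2$. The expected waste is thus at most $b2^{-b}W\le W/b^2$. A tester whose final load exceeds $2^{16}$ is counted by Lemma \ref{lem:round} in some round. These testers have expected total weight at most $b2^{b^4+7b}W\le2^{2b^4}W$.

Next, for $2^{17}$ time units, probe all flows of $F\cap A$ up to $\zeta$, greedily and with preemptive priority in order of nonincreasing weight. The probe of $e$ waits only while a flow of weight at least $w_e$ occupies one of its ports $i$ and $o$. It is therefore over by time $\lambda_{(i,e)}(A)+\lambda_{(o,e)}(A)$.

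Let $F'$ be the set of pending flows whose probe is not over. Each of them defines a tester of load greater than $2^{16}$, which gives the bound on $\E\|F'\|$. Let $F''$ be the set of the other pending flows. They all have $s_f=\zeta$, so at most $1/\zeta$ of those at a port belong to $\bar D$. Enforcing the corresponding sound claim at each port leaves at most $2/\zeta=2b^5$ of them pending there.
\end{proof}

\subsection{Description of a round}
\label{subsec:round}

Most of a small sample taken at an overloaded port is likely to belong to $D$, so it is tempting to claim that it does. However, testers may outnumber coflows by so much that the rare misleading samples would use up all the credit. We therefore let each tester draw in advance a random set of flows, its \emph{ticket}. The size of the ticket enters a potential that the claims keep below a fixed ceiling, and a tester is trusted only when its potential is close to this ceiling. If many testers were in that situation, one of them would have drawn a slightly larger ticket and exceeded the ceiling. Trusted testers are thus rare enough for their samples to be reliable.

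We first make sure that testers do not compete for ports. Consider the graph on the ports whose edges are the flows of $F$. Its degrees are at most $a$. The distance between two testers is the distance between their ports. Each tester tosses a coin that shows heads with probability $a^{-4}$. It is \emph{active} if it gets heads and no other tester within distance $2$ does. At most $a^4$ testers lie within this distance, so a tester is active with probability at least $a^{-4}/3$. The flows of distinct active testers have no port in common, and these testers can probe in parallel.

Let $B=4\log\Lambda$ and $\Gamma=\{2^{-1},2^{-2},\dots,2^{-2b}\}$. The round consists of steps $0,1,\dots,T$, in which the active testers follow Algorithm \ref{alg:tester}. The claims submitted in step $t$ are enforced one after the other, and $A_t$ is the resulting alive set. We set $A^{out}=A_T$. A tester that \emph{quits} does nothing more in the round. A series of probes is stopped as soon as it would exceed its time limit, so the round fits in time $10+40cT=170$.

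\begin{algorithm}[ht]
\caption{Script of an active tester $v$}
\label{alg:tester}
\textbf{Step $0$.} Form the ticket $R$ by including each flow of $S_v\cap A^{in}$ independently with probability $1/\Lambda$. Probe its flows up to $\zeta$, and quit if $s(R)>10$. Submit the claim $(u,1)$, where $u$ is the restriction of $s$ to $R$. Set $\beta_0=0$ and $X_{\le0}=\emptyset$.

\smallskip
\textbf{Step $t=1,\dots,T$.}
\begin{enumerate}
\item[(a)] Draw $x,q,q'$ independently and uniformly from $\Gamma$. Quit if $q'>c/6$.
\item[(b)] Sample each flow of $Y_t=(S_v\cap A_{t-1})\setminus X_{\le t-1}$ independently with probability $q$, and probe the sample up to $\zeta$. Quit if this needs more than $20c$ time units, or if the sampled flows with $s_f\ge Bx$ have total size less than $c$. Otherwise select, by a fixed rule, a minimal set $X_t$ of these flows with $s(X_t)\ge c$. Set $X_{\le t}=X_{\le t-1}\cup X_t$.
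\item[(c)] Quit if $s(R\setminus X_{\le t})>10-2ct$. Otherwise, $v$ is \emph{trusted at step $t$} if
\[
c(\beta_{t-1}+1)+s\big((R\setminus X_{\le t})\cap A_{t-1}\big)>2 .
\]
\item[(d)] Sample each flow of $S_v\cap A_{t-1}$ independently with probability $q'$, and probe the sample up to $x$. Quit if this needs more than $20c$ time units. Let $u^t_f=\min\{s_f,x\}$ on the sample and $u^t_f=0$ elsewhere. If $v$ is trusted at step $t$, submit the claim $(u^t,c)$.
\item[(e)] Once $A_t$ is known, set $\beta_t=\beta_{t-1}+\one[u^t(A_t)>2c]$.
\end{enumerate}
\end{algorithm}

There is one exception to the enforcement of claims. When the claims of $v$ have consumed a total credit $w_v$ during the round, $v$ becomes \emph{exhausted}. Its current claim is interrupted and its later claims are ignored, but it goes on following its script. Since the total credit is $W$, the exhausted testers have total weight at most $W$.

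Since $\zeta\le c$, whenever $X_t$ is defined we have
\begin{equation}
c\le s(X_t)\le2c,\qquad |X_t|\le\frac{2c}{Bx},\qquad x\le\zeta .
\label{eq:witness}
\end{equation}

\subsection{Analysis of a round}
\label{subsec:analysis}

We say that $v$ \emph{overflows at step $t$} if it is active, has not quit in steps $0,\dots,t$, and
\[
\Phi_t:=c\beta_t+s\big((R\setminus X_{\le t})\cap A_t\big)>2 .
\]

\begin{lemma}
\label{lem:overflow}
The testers that overflow at some step have total weight at most $W$.
\end{lemma}

\begin{proof}
It suffices to show that a tester that is never exhausted does not overflow. Its claim in step $0$ gives $\Phi_0\le2$. Suppose that it goes through step $t\ge1$ without quitting. If it is not trusted at this step, then $\Phi_t\le2$, because $\beta_t\le\beta_{t-1}+1$ and $A_t\subseteq A_{t-1}$. If it is trusted, then its claim is enforced. Hence $\beta_t=\beta_{t-1}$, and $\Phi_t\le\Phi_{t-1}\le2$ by induction.
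\end{proof}

The sets $A_t$ depend on the random choices of all testers. To remove this dependence, we also run the scripts against fixed sequences of sets. Let $\omega_v$ collect the randomness of $v$: whether it is active, its ticket, its draws in (a), and independent uniform variables, one for each flow of $S_v$ in each of (b) and (d) of each step, which are compared with $q$ and $q'$ to form the samples.

For any sequence $\bA=(A_0\supseteq\dots\supseteq A_T)$ of subsets of $A^{in}$, the pair $(\bA,\omega_v)$ determines a run of the script of $v$. Let $\psi_v(\bA,\omega_v)$ be the indicator that $v$ overflows at some step of this run. The actual run is obtained for the actual sequence of alive sets, which we denote by $\widehat\bA$. A function of $(\bA,\omega_v)$ is called \emph{local} if it depends on $\bA$ only through the coflows of weight at least $w_v$. The run of $v$ is local, by the definition of $S_v$.

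\begin{lemma}
\label{lem:uniform}
Let $\varphi_v(\bA,\omega_v)\in[0,1]$ be local functions such that $\E\varphi_v(\bA,\omega_v)\le\E\psi_v(\bA,\omega_v)$ for every $v$ and every fixed $\bA$. Then
\[
\E\sum_v w_v\,\varphi_v(\widehat\bA,\omega_v)\le2^{7b}W .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

We apply this lemma twice, once for each assertion of Lemma \ref{lem:round}.

\begin{proof}[Proof of Lemma \ref{lem:round}]
\emph{Trusted testers are rare.} Fix $t\ge1$. Let $\varphi_v=\Lambda^{-|X_t|}$ if $v$ is trusted at step $t$, and $\varphi_v=0$ otherwise. Fix $\bA$, and condition on all of $\omega_v$ except the ticket. The ticket influences the sets $X_1,X_2,\dots$ and the counters $\beta_1,\beta_2,\dots$ only by making the tester quit. If $v$ can be trusted at step $t$ for some ticket, then $X_1,\dots,X_t$ and $\beta_{t-1}$ are now fixed.

Since $s(X_j)\le2c$, the condition $s(R\setminus X_{\le t})\le10-2ct$ implies the corresponding conditions of steps $0,\dots,t-1$. The event that $v$ is trusted at step $t$ therefore depends only on $R\setminus X_{\le t}$. It is independent of the event $X_t\subseteq R$, which has probability $\Lambda^{-|X_t|}$. The set $X_t$ is contained in $A_{t-1}$ and disjoint from $X_{\le t-1}$. When both events occur, we thus have
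\[
\Phi_{t-1}=c\beta_{t-1}+s(X_t)+s\big((R\setminus X_{\le t})\cap A_{t-1}\big)>2,
\]
so $v$ overflows at step $t-1$. This shows that $\E\varphi_v\le\E\psi_v$. By Lemma \ref{lem:uniform}, the actual round satisfies
\begin{equation}
\E\sum_{v\text{ trusted at step }t}w_v\,\Lambda^{-|X_t|}\le2^{7b}W .
\label{eq:trusted}
\end{equation}

\emph{The waste.} The claims of step $0$ are sound, because $\lambda_v(\bar D)\le1$. In the actual round, condition on everything that precedes (d) in step $t$, and let $v$ be trusted. Its sample in (d) uses fresh randomness. Define $u^t$ from this sample whether or not the probes end in time. Then $u^t(\bar D)$ is a sum of independent terms in $[0,x]$, with mean at most $q'\le c/6$. By \eqref{eq:chernoff}, $v$ submits an unsound claim with probability at most $2^{-c/x}$.

By \eqref{eq:witness}, we have $\Lambda^{-|X_t|}\ge2^{-c/(2x)}$ and $c/(2x)\ge c/(2\zeta)=2b^2$. Hence
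\[
2^{-c/x}\le2^{-2b^2}\Lambda^{-|X_t|}.
\]
A claim of $v$ consumes at most $w_v$. Summing \eqref{eq:trusted} over $t$, we find that the expected waste is at most $T\,2^{7b-2b^2}W\le2^{-b}W$.

\emph{Testers that stay heavy may overflow.} Fix $\bA$ and a tester $v$ with $\lambda_v(A^{in})\le\Lambda$ and $\lambda_v(A_T)>\Lambda'=400B$. We show that
\begin{equation}
\E\psi_v(\bA,\omega_v)\ge2^{-b^4}.
\label{eq:heavy}
\end{equation}
The remaining assertion then follows from Lemma \ref{lem:uniform}, applied to the local functions $\varphi_v=2^{-b^4}\one[\lambda_v(A^{in})\le\Lambda,\ \lambda_v(A_T)>\Lambda']$.

Since $\E s(R)\le1$, with probability at least $a^{-4}/6$ the tester is active and $s(R)\le2$. Assume this. As $10-2cT=2$, the ticket never makes it quit. For $x\in\Gamma$, write
\[
\phi_x(A)=\sum_{f\in S_v\cap A}\min\{s_f,x\}.
\]

Suppose that $v$ reaches step $t$, and let $\mu=s(Y_t)$. Then $\mu\ge400B-2cT\ge384B$. Let $y$ be a size-weighted median of $Y_t$: the flows of $Y_t$ with $s_f\ge y$, and those with $s_f\le y$, each have total size at least $\mu/2$. Since $|Y_t|\le a$, we have $1/a\le y\le\zeta$. There is thus an $x\in\Gamma$ with $Bx\le y<2Bx$. For $s_f\le y$ we have $\min\{s_f,x\}\ge s_fx/y$, so
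\[
\phi_x(A_{t-1})\ge\frac xy\cdot\frac\mu2\ge\frac{\mu}{4B}\ge96 .
\]
Both $\mu$ and $\phi_x(A_{t-1})$ lie in $[96,a]$. Hence there are $q,q'\in\Gamma$ with
\[
8c\le q\mu<16c,\qquad 8c\le q'\phi_x(A_{t-1})<16c ,
\]
and in particular $q'\le c/6$. The tester draws these three values with probability $(2b)^{-3}$.

Given that it does, consider four sums: the total size of the sample in (b), the part of it due to flows with $s_f\ge Bx$, and the quantities $u^t(A_{t-1})$ and $u^t(A_t)$. Since $\bA$ is fixed, each is a sum of independent terms in $[0,\zeta]$ with mean less than $16c$. By Chebyshev's inequality, each deviates from its mean by more than $2c$ with probability at most $4\zeta/c=b^{-2}$.

Call step $t$ \emph{regular} if the three values are drawn and none of these deviations occurs. Given the earlier steps, this has probability at least $1/(16b^3)$. The tester does not quit in a regular step: both series of probes take at most $18c$, and the second sum is at least $q\mu/2-2c\ge2c$. The probability that $v$ is active, that $s(R)\le2$ and that all $T$ steps are regular is therefore at least
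\[
\tfrac16\,a^{-4}\,(16b^3)^{-b^3}\ge2^{-b^4}.
\]

It remains to see that $v$ then overflows. If a regular step has $\beta_t=\beta_{t-1}$, then $u^t(A_t)\le2c$, and so
\[
q'\phi_x(A_t)\le4c\le\tfrac12\,q'\phi_x(A_{t-1}).
\]
For each $x\in\Gamma$, the quantity $\phi_x(A_t)$ is nonincreasing in $t$ and at most $2^b$. It can be halved from a value of at least $96$ at most $b$ times. Thus at most $2b^2$ steps leave the counter unchanged, and $\Phi_T\ge c(T-2b^2)>2$. This proves \eqref{eq:heavy}.
\end{proof}

The proof of Theorem \ref{thm:upper} is now complete.

\section{A lower bound for all nonanticipative policies}
\label{sec:lower}

Section \ref{subsec:decoys} shows that lightly loaded ports can hide any other port for one unit of time. Section \ref{subsec:recursion} uses this fact to delay most coflows by one more unit, at almost no cost to the optimum. Section \ref{subsec:lower-proof} deduces the following theorem.

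\begin{theorem}
\label{thm:lower}
There is a constant $\kappa>0$ such that, for every sufficiently large even $L$, there is a stochastic instance with $L$ ports, unit weights and dependent volumes on which every nonanticipative policy satisfies
\[
\E\Big[\sum_kC_k\Big]\ge\kappa\,\log^*L\;\E\,C^*(V).
\]
This includes randomized policies that know the joint distribution. The instance is a concurrent open shop, its volumes take finitely many positive values, and $\sigma_{max}/\mu_{min}\le L^{-1/2}\log L$.
\end{theorem}

A \emph{shop} is a nonnegative $n\times m$ matrix $P$. Column $j$ corresponds to a machine, that is, to an ingress port and an egress port that are used only together. Coflow $k$ has weight $1$ and one flow of volume $P_{kj}$ on each machine $j$.

\subsection{Decoy machines}
\label{subsec:decoys}

Consider shops with $N$ coflows, and let $0<\gamma\le1/N$. A \emph{decoy} is a column chosen uniformly among those whose entries are nonnegative multiples of $\gamma$ with sum at most $2$. Let $J$ be the number of such columns. The \emph{history} of an execution is the list of the flow completions in $[0,1]$, with their times.

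\begin{lemma}
\label{lem:hide}
Fix a deterministic nonanticipative policy. Consider a random shop that has independent decoys in $M$ given positions and fixed columns elsewhere. Let $z$ be any column of nonnegative multiples of $\gamma$. Overwriting one of the decoys, chosen uniformly, with $z$ changes the law of the history by at most $\sqrt{J/M}$ in total variation.
\end{lemma}

\begin{proof}
See Appendix \ref{app:hide}.
\end{proof}

\subsection{A recursive construction}
\label{subsec:recursion}

In a \emph{list schedule}, each machine serves its flows one at a time, without idling, starting with those of volume zero.

\begin{lemma}
\label{lem:recursion}
Let $h\ge1$ be an integer and $\varepsilon=1/(6h)$. For $r=0,\dots,h$ there is a random $n_r\times m_r$ shop, whose entries are at most $2+r\varepsilon$ and are multiples of a number $\gamma_r$ with $1/\gamma_r$ an integer, such that:
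\begin{enumerate}
\item[(i)] under every nonanticipative policy, the expected number of coflows complete by time $r$ is at most $3r\varepsilon n_r$;
\item[(ii)] every realization has a list schedule with $\sum_k\max\{2,C_k\}\le(2+2r\varepsilon)n_r$;
\item[(iii)] the numbers $\rho_r=\max\{n_r,m_r,1/\gamma_r,1/\varepsilon\}$ satisfy $\rho_0=6h$ and $\log\rho_{r+1}\le\rho_r^{O(1)}$, with an absolute constant in the exponent.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=0$, take a single flow of volume $1$ and $\gamma_0=1$. Now let $P$ be the random shop for some $r<h$, with parameters $n,m,\gamma$. Set
\[
\delta=\frac\varepsilon n,\qquad d=\frac{m}{\varepsilon\delta},\qquad G=\frac{3d(d+1)n}{\varepsilon},\qquad N=Gn,\qquad \gamma_{r+1}=\frac{\gamma\delta}{N}.
\]
The new shop has $N$ coflows, divided into $G$ blocks of $n$. Choose a set $H$ of $d$ blocks uniformly at random. For each block $i\notin H$, draw an independent copy $P^i$ of $P$ and create $m$ \emph{real} columns $(i,1),\dots,(i,m)$. Column $(i,j)$ has the entries $\delta+P^i_{kj}$ on block $i$, the entry $2$ for every coflow in the blocks of $H$, and zeros elsewhere.

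There are $Q=(G-d)m$ real columns. Define decoys and $J$ from $N$ and $\gamma_{r+1}$. Put the real columns in uniformly random distinct positions among
\[
m_{r+1}=Q+J\,(Qm/\varepsilon)^2
\]
positions, and fill the other positions with independent decoys. All entries are multiples of $\gamma_{r+1}$ and are at most $2+(r+1)\varepsilon\le3$. The numbers $N$, $Q$ and $1/\gamma_{r+1}$ are polynomially bounded in $\rho_r$, and $J\le(1+2/\gamma_{r+1})^N$. This gives (iii).

\emph{Proof of (ii).} Every decoy machine finishes by time $2$. On machine $(i,j)$, serve block $i$ in the order given by (ii) for $P^i$, and then the blocks of $H$. For a coflow of block $i$, the quantity $\max\{2,C_k\}$ exceeds its value in $P^i$ by at most $n\delta=\varepsilon$. The $dn$ coflows of $H$ complete by time $3(d+1)n$, and so contribute at most $\varepsilon N$. The total is at most $(2+2(r+1)\varepsilon)N$.

\emph{Proof of (i).} By conditioning on its random choices, we may assume that the policy is deterministic. Let $i$ be a uniformly random block outside $H$. Let $E_j$ be the event that some flow of block $i$ receives service at least $\delta$ on machine $(i,j)$ by time $1$.

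To bound $\Prob[E_j]$, condition on $H$, on $i$, on all copies of $P$ and on the position of column $(i,j)$. The event $E_j$ is then determined by the history. Replace the other real columns by decoys, one at a time. Lemma \ref{lem:hide} applies to each replacement once we condition on the positions of the real columns that remain. The probability of $E_j$ changes in total by at most
\[
Q\sqrt{J/(m_{r+1}-Q)}=\varepsilon/m .
\]

In the only real column left, change the entries of block $i$ to $2$. This does not affect $E_j$, because the two executions agree until one of these flows has received service $\delta$. Now remove the conditioning. The resulting shop depends on $(H,i)$ only through $H\cup\{i\}$, and given this set, $i$ is uniform among its $d+1$ elements. At most $1/\delta$ blocks can receive service $\delta$ on one machine by time $1$. It follows that
\[
\Prob[E_j]\le\frac1{\delta d}+\frac\varepsilon m=\frac{2\varepsilon}m .
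\]
The event $E=\bigcup_jE_j$ therefore has probability at most $2\varepsilon$.

Return to the original shop, and condition on everything except $P^i$. The execution does not depend on $P^i$ before a flow of block $i$ has received service $\delta$ on one of the machines $(i,j)$. Hence the conditioning determines whether $E$ occurs. If it does not, then at time $1$ each of these flows has remaining volume $P^i_{kj}$ plus a known positive amount.

In that case, the execution after time $1$ defines a nonanticipative policy for the shop $P^i$. This policy simulates the execution, and serves a flow only after the known amount has been served in the simulation. If a coflow of block $i$ completes by time $r+1$ in the new shop, then this policy completes it by time $r$. By induction, the expected fraction of block $i$ that is complete by time $r+1$ is at most $3r\varepsilon+\Prob[E]\le(3r+2)\varepsilon$. The blocks of $H$ contain a fraction $d/G\le\varepsilon$ of all coflows, and (i) follows.
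\end{proof}

\subsection{Proof of the lower bound}
\label{subsec:lower-proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By (iii), $\log^*\rho_h=O(h)$. We can therefore choose $h=\Omega(\log^*L)$ such that $\rho_h^3\le\log L$. Take the shop of Lemma \ref{lem:recursion} for $r=h$, with $n$ coflows and $m$ machines. Add zero columns until there are $L/2$ columns, permute the columns uniformly at random, and add $1/n$ to every entry.

Any policy for this instance can be simulated on the original shop without increasing a completion time. By (i), at least $n/2$ coflows are unfinished at time $h$ in expectation, so the expected cost is at least $hn/2$. Adding $1/n$ to every entry delays a list schedule by at most $1$. By (ii), $C^*(V)\le(7/3+1)n$ for every realization. The ratio is thus at least $3h/20$.

Finally, every volume lies in $[1/n,1/n+3]$ and differs from $1/n$ with probability at most $2m/L$. Hence
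\[
\frac{\sigma_{max}}{\mu_{min}}\le n\sqrt{\frac{18m}{L}}\le\frac{\rho_h^3}{\sqrt L}\le\frac{\log L}{\sqrt L}.
\qedhere
\]
\end{proof}

\begin{remark}
By averaging, as in Yao's principle \cite{Yao77}, every randomized policy loses a factor $\kappa\log^*L$ on some fixed volume vector. Since $p=L/2$ in this instance, the best randomized competitive ratio lies between $\Omega(\log^*p)$ and $O((\log^*p)^2)$, and likewise in terms of $L$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

For ports of equal capacity and coflows that are all present at time $0$, the worst-case cost of not knowing the flow volumes is unbounded, but with randomization it grows only polynomially in $\log^*L$. The upper bound needs no statistics, and the lower bound holds even when the joint distribution is known.

We have not closed the gap between $\log^*L$ and its square. The square arises because each call to the filtering lemma starts its sequence of rounds afresh. Our proof of the upper bound also uses the equality of the capacities, whereas \cite{BP25} allows them to differ. Finally, it would be useful to find a simpler policy with a similar guarantee and moderate constants.

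\appendix

\section{Proof of Lemma \ref{lem:uniform}}
\label{app:uniform}

\begin{proof}
At most $a^6$ testers lie within distance $4$ of a given tester, itself included. We can therefore partition the testers into at most $a^6$ classes so that testers of the same class are at distance more than $4$. Within a class, the activity of different testers depends on disjoint sets of coins, so the variables $\omega_v$ are mutually independent.

Fix a class $\mathcal K$ and a number $z>0$, and define
\[
Z(\bA)=\sum_{v\in\mathcal K:\ w_v\ge z}\Big(\tfrac12\varphi_v(\bA,\omega_v)-\psi_v(\bA,\omega_v)\Big).
\]
For $\varphi\in[0,1]$ and $\psi\in\{0,1\}$ we have
\[
2^{\varphi/2-\psi}\le(1+\varphi/2)(1-\psi/2)\le1+(\varphi-\psi)/2 .
\]
By the hypothesis and independence, $\E\,2^{Z(\bA)}\le1$ for every fixed $\bA$.

Let $n(z)$ be the number of coflows of $A^{in}$ with weight at least $z$. By locality, $Z(\bA)$ depends on $\bA$ only through its restriction to these coflows. A restriction is specified by the number of sets $A_t$ that contain each coflow, so there are at most $(T+2)^{n(z)}$ of them. Bounding $2^{Z(\widehat\bA)}$ by the sum over all restrictions gives $\E\,2^{Z(\widehat\bA)}\le(T+2)^{n(z)}$. Jensen's inequality then yields $\E Z(\widehat\bA)\le n(z)\log(T+2)$.

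Integrate over $z\in(0,\infty)$, using $\int_0^\infty n(z)\,dz\le W$, and sum over the classes. We obtain
\[
\E\sum_vw_v\varphi_v(\widehat\bA,\omega_v)\le2\,\E\sum_vw_v\psi_v(\widehat\bA,\omega_v)+2a^6W\log(T+2).
\]
By Lemma \ref{lem:overflow}, the right-hand side is at most $2W+2a^6W\log(T+2)\le2^{7b}W$.
\end{proof}

\section{Proof of Lemma \ref{lem:hide}}
\label{app:hide}

\begin{proof}
We use the standard second-moment bound on a likelihood ratio. Consider the finitely many histories $\tau$ that can occur when any subset of the decoys is overwritten with $z$. Since the policy is deterministic, $\tau$ determines the service $y_{kj}$ that each flow has received by time $1$. Say that a column \emph{fits} $\tau$ in position $j$ if its $k$th entry equals $y_{kj}$ when flow $(k,j)$ completes in $\tau$, and exceeds $y_{kj}$ otherwise. By induction over the completion times, a shop produces $\tau$ if and only if each of its columns fits $\tau$.

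For a decoy position $j$, let $\nu_j(\tau)$ be the probability that a decoy fits $\tau$ there. Form a column by taking $y_{kj}$ for the completed flows, and the least multiple of $\gamma$ greater than $y_{kj}$ for the others. Its entries are multiples of $\gamma$, and their sum is at most $1+N\gamma\le2$. It is thus a possible decoy that fits $\tau$, so $\nu_j(\tau)\ge1/J$. In particular, $\tau$ has positive probability when nothing is overwritten.

With respect to this last law, overwriting position $j$ has the likelihood ratio
\[
\xi_j(\tau)=\frac{\one[z\text{ fits }\tau\text{ in position }j]}{\nu_j(\tau)}\le J ,
\]
and overwriting two distinct positions $j,j'$ has the likelihood ratio $\xi_j\xi_{j'}$. Hence $\E\xi_j=\E[\xi_j\xi_{j'}]=1$ and $\E\xi_j^2\le J$. Overwriting a uniformly chosen decoy has the likelihood ratio $\bar\xi=\frac1M\sum_j\xi_j$, whose variance is at most $J/M$. The total variation distance is $\frac12\E|\bar\xi-1|\le\sqrt{J/M}$.
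\end{proof}

\end{document}
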